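# The last-iterate gap exponent of the Euclidean bundle method for variational inequalities is asymptotic to 4/d

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Pang showed that a gap function tends to zero along the serious iterates of their approximate bundle method for monotone variational inequalities. We ask how far this conclusion can be sharpened. Let the stepsizes be nonincreasing, square summable and not summable, let $t_k$ be their partial sums, and let the auxiliary function be $\frac12\|\cdot\|^2$. The best of the first $k$ iterates has gap $O(1/t_k)$ in every dimension. For the last iterate in $\mathbb R^d$, $d\ge3$, we prove that the supremum $\alpha_d$ of the exponents for which the gap is always $O(t_k^{-\alpha})$ satisfies $(d+2)/4\le 1/\alpha_d\le d/4+O(\log d)$. This holds for every such stepsize sequence. The slow examples are unconstrained and strictly monotone, and use exact data. The rate estimate allows constraints, multivalued operators and inexact data. In infinite dimension no rate is valid for all problems, even for bounded linear strictly monotone operators.

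**Keywords:** generalized variational inequality; bundle method; paramonotone operator; gap function; last iterate; Bohr set.

**AMS Subject Classification:** 49J40; 47H05; 90C25.

## 1. Introduction

Let $H$ be a real Hilbert space, $F$ a monotone operator with nonempty values on $H$, and $\varphi$ a proper l.s.c. convex function. Given a nonempty closed convex set $C\subseteq\operatorname{int}(\operatorname{dom}\varphi)$, we study the problem

$$
\text{(P)}\qquad\begin{cases}\text{find }x^*\in C\text{ and }r^*\in F(x^*)\text{ with}\\ \langle r^*,x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0\quad\text{for all }x\in C.\end{cases}
$$

Salmon, Strodiot and Nguyen [2] combined Cohen's auxiliary problem principle [3] with a bundle model of $\varphi$. Shen and Pang [1] extended this method to approximate values and subgradients. Both analyses rest on a *gap function* $l$. For a single-valued paramonotone operator that is Lipschitz on bounded sets, it is

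$$l(x)=\langle F(x),x-x^*\rangle+\varphi(x)-\varphi(x^*).$$

With stepsizes $\lambda_k$, one first proves $\sum\lambda_kl(x^k)<\infty$. Hence $\min_{j<k}l(x^j)=O(1/t_k)$, where $t_k=\sum_{j<k}\lambda_j$. A lemma of Cohen and Zhu [4] then gives $l(x^k)\to0$, which is the central assertion of [1, Theorem 3.2]. This second step gives no rate.

We show that most of the rate is really lost in the second step. Take the auxiliary function $\frac12\|\cdot\|^2$ and any stepsizes allowed in [1]. Let $\alpha_d$ be the supremum of the $\alpha$ such that $l(x^k)=O(t_k^{-\alpha})$ for every infinite sequence of serious iterates in $\mathbb R^d$, under the assumptions recalled in Section 2. For $d\ge3$ we prove

$$
\frac{\lceil d/2\rceil+1}{2}\ \le\ \frac1{\alpha_d}\ \le\ \min\Big\{d+2,\ \frac d4+19\ln d+14\Big\}.\tag{1.1}
$$

Thus the rate $1/t_k$ already fails in $\mathbb R^3$, a polynomial rate holds in each of these dimensions without any error bound, and $d\alpha_d\to4$. In infinite dimension the gap can tend to zero arbitrarily slowly along a subsequence. We do not determine $\alpha_d$ exactly, and we prove no rate for other auxiliary functions.

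For direct paramonotone methods, Bello Cruz and Iusem [5] prove qualitative convergence. Rates for many variational inequality methods are known under error bounds [6], and Freund and Pischke [7] obtain finite-dimensional rates of metastability for quasi-Fejér monotone flows. The closest quantitative results concern convex minimization. With standard stepsizes, the last subgradient iterate loses only a logarithmic factor [8, 9], and for constant stepsizes even this factor disappears in fixed dimension [10]. For the extragradient method the last iterate is polynomially slower than the average, but with an exponent independent of the dimension [11]. We know of no earlier result of the type (1.1).

Our rate estimate quantifies the asymptotic almost periodicity of contraction semigroups, due to Dafermos and Slemrod [12]. The main new step shows that one set of $\lfloor d/2\rfloor$ frequencies describes a trajectory on all subintervals of a given time interval, however short. We combine it with standard Bohr set estimates [13, Section 4.4], arguments of Bernstein and Landau type, and a comparison of iterates with trajectories in the spirit of [14].

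Section 2 describes the algorithm and defines the exponent. Section 3 contains the examples. Section 4 proves the rate estimate and ends with the main theorem.

## 2. The approximate algorithm and its exponent

Only the serious steps of the algorithm in [1] matter here. Fix $m\in(0,1)$ and $x^0\in C$.

**Serious step $k$.** Choose $r^k\in F(x^k)$, and put $\mu_k=\lambda_k/\eta_k$ with $\eta_k=\max\{1,\|r^0\|,\dots,\|r^k\|\}$. Null steps refine a piecewise linear convex model $\theta_k\le\varphi$ until the point

$$
x^{k+1}=\operatorname*{argmin}_{x\in C}\Big\{\theta_k(x)+\langle r^k,x-x^k\rangle+\frac1{2\mu_k}\|x-x^k\|^2\Big\}\tag{2.1}
$$

satisfies

$$
\tilde\varphi_k-\tilde\varphi_k^+\ge m\big(\tilde\varphi_k-\theta_k(x^{k+1})\big)+(1-m)\langle r^k,x^{k+1}-x^k\rangle.\tag{2.2}
$$

Here $\tilde\varphi_k$ and $\tilde\varphi_k^+$ underestimate $\varphi(x^k)$ and $\varphi(x^{k+1})$ by at most $\varepsilon^k$. As in [1, Section 3], we consider runs with infinitely many serious steps.

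**Assumption A.**

- Problem (P) has a solution $(x^*,r^*)$, and $F$ is bounded on bounded subsets of $C$.
- The sequences $\lambda_k>0$ and $\varepsilon^k\ge0$ are nonincreasing, $\sum\lambda_k=\infty$, and $\sum\lambda_k(\lambda_k+\varepsilon^k)<\infty$.
- The function $l:C\to[0,\infty)$ is weakly l.s.c., is Lipschitz on bounded sets, and vanishes exactly at the solutions. Moreover,
$$l(x)\le\langle r,x-x^*\rangle+\varphi(x)-\varphi(x^*)\qquad(x\in C,\ r\in F(x)).\tag{2.3}$$

The last item is Assumption I of [1], with its constant absorbed into $l$. For $k\ge n$ we have $(\lambda_k+\varepsilon^k)(t_{k+1}-t_n)\le\sum_{j\ge n}\lambda_j(\lambda_j+\varepsilon^j)$. Consequently,

$$(\lambda_k+\varepsilon^k)\,t_{k+1}\to0.\tag{2.4}$$

**Definition 2.1.** Fix $m$ and $\{\lambda_k\}$. The *gap exponent* $\alpha_d$ is the supremum of the $\alpha\ge0$ such that $l(x^k)=O(t_k^{-\alpha})$ for every run in $\mathbb R^d$ satisfying Assumption A. The implied constant may depend on the problem and the run.

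The next lemma follows the argument of [1, Lemma 3.1 and Theorem 3.1]. Put
$$\Theta_k(u)=\varphi(u)-\varphi(x^k)+\langle r^k,u-x^k\rangle.$$

**Lemma 2.1.** *Under Assumption A, for every $u\in C$,*

$$
\tfrac12\|x^{k+1}-u\|^2\le\tfrac12\|x^k-u\|^2+\mu_k\Theta_k(u)+\frac{\mu_k}m\big(\varepsilon^k-\Theta_k(x^{k+1})\big)-\tfrac12\|x^{k+1}-x^k\|^2.\tag{2.5}
$$

*Moreover, $\{x^k\}$ and $\{\eta_k\}$ are bounded, and $\sum\lambda_kl(x^k)<\infty$.*

**Proof.** The test (2.2) gives
$$\varphi(x^k)-\theta_k(x^{k+1})-\langle r^k,x^{k+1}-x^k\rangle\le\frac{\varepsilon^k-\Theta_k(x^{k+1})}{m}.$$
Together with $\theta_k(u)\le\varphi(u)$ and strong convexity in (2.1), this proves (2.5).

Let $\Phi(x)=\varphi(x)-\varphi(x^*)+\langle r^*,x-x^*\rangle$, which is nonnegative on $C$. Then $\Theta_k(x^*)\le-l(x^k)$ and
$$-\Theta_k(x^{k+1})=\Phi(x^k)-\Phi(x^{k+1})+\langle r^*-r^k,x^{k+1}-x^k\rangle.$$
Put $V_k=\frac12\|x^k-x^*\|^2+\mu_k\Phi(x^k)/m$. Since $\mu_k$ is nonincreasing, (2.5) and Young's inequality give
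$$V_{k+1}\le V_k-\mu_kl(x^k)+\frac{\lambda_k^2(1+\|r^*\|)^2}{2m^2}+\frac{\lambda_k\varepsilon^k}m.$$
The remaining assertions follow by summation. ∎

## 3. Lower bounds

Fix stepsizes as in Assumption A. In this section $C=H$, $\varphi=\theta_k=0$ and $\varepsilon^k=0$. The operator is single-valued with $F(0)=0$, and $l(x)=\langle F(x),x\rangle$. Every trial point passes (2.2). As long as $\|F(x^k)\|\le1$, the algorithm is

$$x^{k+1}=x^k-\lambda_kF(x^k).\tag{3.1}$$

Put $\Gamma=\prod_k(1+16\lambda_k^2)^{1/2}<\infty$.

**Lemma 3.1.** *Suppose that $F$ and $F+G$ vanish at $0$ and are monotone and $4$-Lipschitz on the ball $\{\|x\|\le\Gamma\|x^0\|\}$. Their iterates $x^k$ and $\hat x^k$ under (3.1), both started at $x^0$, stay in this ball, and*
$$\|\hat x^K-x^K\|\le\Gamma\sum_{k<K}\lambda_k\|G(x^k)\|.$$

**Proof.** On the ball, the maps $I-\lambda_kF$ and $I-\lambda_k(F+G)$ fix $0$ and have Lipschitz constant at most $(1+16\lambda_k^2)^{1/2}$. Both claims follow by induction. ∎

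We write $|Q|$ for the Lebesgue measure of $Q\subseteq\mathbb R$.

**Lemma 3.2.** *For each $\nu\ge1$ there are $\omega_1,\dots,\omega_\nu\in(0,1]$ such that, uniformly in $0<\sigma\le1$ and $L>0$,*
$$\big|\{p\in[0,L]:\operatorname{dist}(\omega_jp,\pi\mathbb Z)\le\sigma\text{ for all }j\}\big|=O(\sigma+\sigma^\nu L).$$

**Proof.** Take $\omega_1=1$. The case $\nu=1$ is clear. For $\nu\ge2$ we use the classical existence of badly approximable vectors [15, Chapter V]: there are $\omega_2,\dots,\omega_\nu\in(0,1)$ and $c>0$ with
$$\max_{j\ge2}\operatorname{dist}(q\omega_j,\mathbb Z)\ge cq^{-1/(\nu-1)}\qquad(q=1,2,\dots).$$
Every $p$ in the set is within $\sigma$ of some $\pi q$, where $q$ is an integer with $\operatorname{dist}(q\omega_j,\mathbb Z)\le\sigma$ for all $j$. Two such integers differ by at least $(c/2\sigma)^{\nu-1}$. The estimate follows. ∎

In the next example the iterates rotate on a slowly drifting torus. We add monotone perturbations that act only on small caps of the torus. The caps are visited so rarely that the iterates can enter them deeply.

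**Theorem 3.1.** *Let $d\ge3$ and $\alpha>2/(\lceil d/2\rceil+1)$. There are a strictly monotone operator $F:\mathbb R^d\to\mathbb R^d$, Lipschitz on bounded sets, and a point $x^0$ such that Assumption A holds and*
$$\limsup_{k\to\infty}t_k^\alpha\,l(x^k)=\infty.$$

**Proof.** Let $\nu=\lceil d/2\rceil-1$. We work in the real space $\mathbb C^\nu\times\mathbb R$, with points $x=(z_1,\dots,z_\nu,w)$. For even $d$, append a coordinate that starts at zero and on which $F$ is the identity. Choose $\kappa\in(0,\frac12]$ with $2/(\nu+2)+4\kappa<\alpha$. There are four steps.

**1. A class of operators.** With $\omega_j$ from Lemma 3.2, let
$$F_0(z,w)=\Big(\big((i\omega_j+\tfrac\kappa2|z_j|^{2/\kappa})z_j\big)_{j\le\nu},\ 2\kappa|w|^{1/(2\kappa)}w\Big).$$
This is a skew linear map plus the gradient of a strictly convex function. It is $3$-Lipschitz on the unit ball.

A *wall of weight $b>0$* is a map
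$$G=b(\psi-c)_+\nabla\psi,\qquad\psi(z,w)=w+a\sum_j\langle u_j,z_j\rangle^2,$$
where $|u_j|=1$, $0<a\le\frac12$ and $c>0$. It is the gradient of the convex function $\frac b2(\psi-c)_+^2$, and it vanishes near $0$. On the unit ball, $\|\nabla\psi\|\le\sqrt2$ and $G$ is $4b$-Lipschitz.

Let $F$ be the sum of $F_0$ and at most countably many walls of total weight at most $\frac14$. Then $F$ is strictly monotone, Lipschitz on bounded sets, and $4$-Lipschitz on the unit ball. In particular, Assumption A holds.

Fix $x^0$ with all $z_j^0\ne0$, with $w^0<0$, and with $\Gamma\|x^0\|\le R:=1/(8+8\lambda_0)$. Then $\|x^k\|\le R$ and $\|F(x^k)\|\le1$, so the algorithm is (3.1).

For $\|x\|\le R$, the $j$th component of $F(x)$ is $i\omega_jz_j+B_j(x)z_j$, where the real matrix $B_j(x)$ has norm at most $R$. Hence $z_j^k\ne0$ for all $k$. Walls have a nonnegative last component, so also $w^k<0$ for all $k$. Finally,
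$$\|x^{k+1}\|^2\le\|x^k\|^2-2\lambda_kl(x^k)+\lambda_k^2.$$
Thus $\|x^k\|$ converges and $\liminf l(x^k)=0$. Therefore $x^k\to0$.

**2. Asymptotics for finitely many walls.** In this case $F(x^k)=F_0(x^k)$ for large $k$. Then $Z_k=|z_j^k|^{-2/\kappa}\ge1$ satisfies
$$Z_{k+1}=Z_k\Big[\Big(1-\frac{\kappa\lambda_k}{2Z_k}\Big)^2+\omega_j^2\lambda_k^2\Big]^{-1/\kappa}=Z_k+\lambda_k+O(\lambda_k^2Z_k).$$
The discrete Gronwall inequality gives $Z_k=O(t_k)$. By (2.4), it follows that $Z_{k+1}-Z_k\sim\lambda_k$. The same argument applies to $|w^k|^{-1/(2\kappa)}$. Hence

$$
\begin{aligned}
|z_j^k|^2&\sim t_k^{-\kappa},&|z_j^{k+1}|^2-|z_j^k|^2&\sim-\kappa\lambda_kt_k^{-\kappa-1},\\
w^k&\sim-t_k^{-2\kappa},&w^{k+1}-w^k&\sim2\kappa\lambda_kt_k^{-2\kappa-1}.
\end{aligned}\tag{3.2}
$$

Also $\arg(z_j^{k+1}/z_j^k)=-\omega_j\lambda_k+O(\lambda_k^2)$.

**3. Adding a wall.** Suppose that $F$ has finitely many walls, of total weight less than $\frac14$. For a large index $K$, put
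$$T=t_K,\qquad\delta=T^{-2/(\nu+2)},\qquad a=\frac3{2\nu}T^{-\kappa},\qquad u_j=\frac{z_j^K}{|z_j^K|},$$
$$\Psi_k=w^k+a\sum_j|z_j^k|^2,\qquad c=\Psi_K-\delta T^{-2\kappa}.$$
Then $\psi(x^k)\le\Psi_k$, with equality for $k=K$. By (3.2), $\Psi_K\sim\frac12T^{-2\kappa}$, so $c\ge\frac14T^{-2\kappa}$ for large $K$.

Again by (3.2), and because $t_k\le T$, there is $k_0$ independent of $K$ such that
$$\Psi_{k+1}-\Psi_k\ge\tfrac\kappa4\lambda_kT^{-2\kappa-1}\qquad(k_0\le k<K).$$
We may take $k_0$ as large as we wish. For large $K$ we have $\Psi_k<0$ for all $k<k_0$, since $w^k<0$ and $a\to0$.

Call $k<K$ *active* if $\psi(x^k)>c$, and put $p_k=T-t_k$. An active index satisfies $k\ge k_0$ and
$$p_k\le4\delta T/\kappa,\qquad a|z_j^k|^2\sin^2(\arg z_j^k-\arg z_j^K)\le\delta T^{-2\kappa}\quad\text{for all }j.$$
Here $a|z_j^k|^2$ is of order $T^{-2\kappa}$, and $\lambda_k=O(1/T)=O(\delta)$. Modulo $2\pi$, the angle equals $\omega_jp_k+O(\lambda_kp_k)=\omega_jp_k+O(\delta)$.

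It follows that the interval $[p_{k+1},p_k]$ lies in the set of Lemma 3.2, with $\sigma=O(\sqrt\delta)$ and $L=4\delta T/\kappa$. Therefore
$$\sum_{k\text{ active}}\lambda_k=O\big(\sqrt\delta+\delta^{1+\nu/2}T\big)=O(1).$$
At active indices $\|G(x^k)\|\le2b\delta T^{-2\kappa}$, and at the other indices $k<K$ we have $G(x^k)=0$.

Let $\hat x^k$ be the iterates of $F+G$. For every sufficiently small $b$, with a threshold independent of $K$, Lemma 3.1 gives $\|\hat x^K-x^K\|\le\frac14\delta T^{-2\kappa}$. Hence $\psi(\hat x^K)-c\ge\frac12\delta T^{-2\kappa}$. By convexity, $\langle\nabla\psi(\hat x^K),\hat x^K\rangle\ge\psi(\hat x^K)\ge c$. We conclude that

$$\langle(F+G)(\hat x^K),\hat x^K\rangle\ge\frac b8\,t_K^{-2/(\nu+2)-4\kappa}.\tag{3.3}$$

**4. Induction.** Start with $F_0$ and $K_0=0$. Given $F_{n-1}$ and $K_{n-1}$, apply Step 3 with $k_0>K_{n-1}$ and a sufficiently small weight $b_n\le2^{-n-2}$. Choose $K_n>k_0$ so large that the right side of (3.3) exceeds $nt_{K_n}^{-\alpha}$. Let $G_n$ be the resulting wall, and put $F_n=F_{n-1}+G_n$.

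The wall $G_n$ vanishes at the iterates with indices up to $K_{n-1}$. It therefore changes neither these iterates nor their gaps. For $F=F_0+\sum_nG_n$ we obtain $l(x^{K_n})\ge nt_{K_n}^{-\alpha}$ for every $n$. ∎

**Theorem 3.2.** *Let $\rho_k>0$ and $\rho_k\to0$. There are a bounded linear strictly monotone operator on a separable Hilbert space and a point $x^0$ such that Assumption A holds and $\limsup l(x^k)/\rho_k=\infty$.*

**Proof.** Regard $L^2([0,1];\mathbb C)$ as a real Hilbert space, and let $(Jy)(\omega)=i\omega y(\omega)$. Choose a smooth $y^0$ of norm one with compact support in $(0,1)$. Its iterates under (3.1) for $J$ satisfy $1\le\|y^k\|\le\Gamma$ and
$$y^k(\omega)=e^{-i\omega t_k}y^0(\omega)\exp\sum_{j<k}\big[\log(1-i\omega\lambda_j)+i\omega\lambda_j\big].$$
Each bracket has $C^2$ norm $O(\lambda_j^2)$. Two integrations by parts give $|\langle y^K,y^k\rangle|=O((1+t_K-t_k)^{-2})$, uniformly for $k<K$. Thus $\sum_{k<K}\lambda_k|\langle y^K,y^k\rangle|$ is bounded independently of $K$.

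With $u=y^K/\|y^K\|$ and $0<b\le1$, define
$$F_K=J+b\langle u,\cdot\rangle u+\frac b{1+t_K}I.$$
This operator is strictly monotone and has norm at most $3$. By Lemma 3.1, we can fix $b$ independently of $K$ so that its $K$th iterate satisfies $\|\hat y^K-y^K\|\le\frac12$. Then $\langle F_K\hat y^K,\hat y^K\rangle\ge b/4$.

Choose increasing indices $K_n$ with $\rho_{K_n}\le8^{-n}$, and put
$$F=\bigoplus_{n\ge1}F_{K_n},\qquad x^0=\Big(\frac{2^{-n}y^0}{4\Gamma}\Big)_{n\ge1}.$$
Then $\|F(x^k)\|\le1$ and $l(x^{K_n})\ge4^{-n}b/(64\Gamma^2)$. The function $l$ is a continuous convex quadratic form that vanishes only at $0$, so Assumption A holds. ∎

The operators in both theorems are paramonotone, weakly closed and Lipschitz on bounded sets. They therefore belong to the class treated in [1, Proposition 3.3].

## 4. Convergence rate analysis

We first work in continuous time. Let $A$ be maximal monotone on $\mathbb R^d$, with closed convex domain and $0\in A0$. Let $x(0)\in\operatorname{dom}A$ and $\|x(0)\|\le1$.

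We use the following standard facts [16, Theorem 3.1]. The inclusion $v(t):=-\dot x(t)\in Ax(t)$, understood almost everywhere, has a unique Lipschitz solution on $[0,\infty)$. It stays in $\operatorname{dom}A$ and has speed at most $\operatorname{dist}(0,Ax(0))$. Distances between solutions do not increase. In particular, $\|x(t)\|$ and
$$f_q(t):=\|x(t+q)-x(t)\|^2\qquad(q\ge0)$$
are nonincreasing in $t$. Until Theorem 4.1, the constants in $\lesssim$ and $O(\cdot)$ depend only on $d$. From now on $\nu=\lfloor d/2\rfloor$.

For an interval $I=[a,a+P]\subset[0,\infty)$, let $\chi_I(t)=\sqrt{2/P}\,\sin(\pi(t-a)/P)$ on $I$ and $\chi_I=0$ elsewhere. Let $X_I:\mathbb R\to\mathbb C^d$ be the unitary Fourier transform of $\chi_Ix$. Define
$$S_I(U)=\int_U\|X_I(\omega)\|^2\,d\omega.$$
This is an even measure of mass at most one.

**Lemma 4.1.** *There is $M=M(d)\ge1$ with the following property. For $0<\zeta\le1$, put $w(I)=M\zeta^{-2}/|I|$. There are no intervals $I_0,\dots,I_d$ and Borel sets $U_0,\dots,U_d$ such that*
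$$S_{I_j}(U_j)\ge\zeta\ \text{ for all }j,\qquad\operatorname{dist}(U_i,U_j)\ge\max\{w(I_i),w(I_j)\}\ \text{ for }i\ne j.$$

**Proof.** For intervals $I,I'$ of lengths $P,P'$, let $g(s,t)=\chi_I(s)\chi_{I'}(t)\langle x(s),x(t)\rangle$. We have
$$2\langle x(s),x(t)\rangle=\|x(s)\|^2+\|x(t)\|^2-\|x(s)-x(t)\|^2,$$
and each term on the right is bounded and monotone along each line $t-s=q$. Hence the supremum of $|g|$ and the total variation of $g$ on each such line are $O((PP')^{-1/2})$. Only an interval of values $q$ of length $P+P'$ contributes. For $r\ge0$, Plancherel's theorem therefore gives
$$\iint|e^{ir(\omega-\omega')}-1|^2\,|X_{I'}(\omega')^*X_I(\omega)|^2\,d\omega\,d\omega'=\|g(\cdot+r,\cdot+r)-g\|_2^2\lesssim r\Big(\frac1P+\frac1{P'}\Big).$$
If $|\omega-\omega'|\ge\Omega$, the mean of the first factor over $r\in[0,2/\Omega]$ is at least one.

Suppose that the intervals and sets exist, and put $\Sigma_j=\int_{U_j}X_{I_j}X_{I_j}^*\,d\omega$. Averaging the last estimate with $\Omega=\max\{w(I_i),w(I_j)\}$ gives
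$$\operatorname{tr}(\Sigma_i\Sigma_j)\lesssim\zeta^2/M\qquad(i\ne j).$$
On the other hand, $\Sigma_j\succeq(\zeta/d)e_je_j^*$ for some unit vector $e_j\in\mathbb C^d$. The Gram matrix of $e_0,\dots,e_d$ is singular, so $|e_i^*e_j|\ge1/d$ for some $i\ne j$. For this pair, $\operatorname{tr}(\Sigma_i\Sigma_j)\ge\zeta^2/d^4$. This is a contradiction for large $M$. ∎

**Proposition 4.1.** *For $T>0$ and $0<\zeta\le1$, there is a set $\Lambda=\{0,\pm\omega_1,\dots,\pm\omega_\nu\}$ such that every interval $I\subseteq[0,2T]$ satisfies*
$$S_I\{\omega:\operatorname{dist}(\omega,\Lambda)>5w(I)\}\le4(d+1)\zeta.$$

**Proof.** For each $I$, divide the line into cells $[nw(I),(n+1)w(I)]$, $n\in\mathbb Z$. Call a cell *heavy* if its $S_I$-measure is at least $\zeta$, and *light* otherwise.

For fixed $I$, the light cells with $n$ of one parity have total measure at most $2(d+1)\zeta$. Otherwise we could form $d+1$ disjoint groups of them, each with measure in $[\zeta,2\zeta)$, contrary to Lemma 4.1. It remains to place all heavy cells near $\Lambda$.

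Consider the heavy cells with $n\ge1$, for all $I\subseteq[0,2T]$ together. Their widths have a positive lower bound. We select cells successively, with centres $\omega_j$ and widths $w_j$. A cell of centre $\omega$ and width $w$ is *available* if $|\omega-\omega_i|>4w$ for all centres already selected. At each stage, select an available cell whose width is less than twice the infimum of the available widths.

For $i<j$ we have $w_i<2w_j$, so the two cells are at distance at least $\max\{w_i,w_j\}$. The $i$th cell is at distance at least $w_i+w_j$ from the reflection of the $j$th, also when $i=j$. Since the measures are even, Lemma 4.1 shows that the selection stops after at most $\nu$ stages.

Complete the list of centres with zeros if necessary. Every point of a heavy cell of width $w$ is now within $5w$ of $\Lambda$. This includes the cells adjacent to $0$. ∎

Fix $T>0$ and $0<\sigma\le1/10$, and take $\Lambda$ from Proposition 4.1 with $\zeta=\sigma^4$. Define the Bohr sets
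$$\mathcal B(s,P)=\{p\in[0,P]:\operatorname{dist}(\omega_jp,2\pi\mathbb Z)\le s\text{ for all }j\}.$$
For $s\ge\sigma$ and $P'\ge P>0$ they satisfy

$$|\mathcal B(s,P')|\lesssim(s/\sigma)^\nu(P'/P)\,|\mathcal B(\sigma,P)|.\tag{4.1}$$

Indeed, split $\mathcal B(s,P')$ into $O((s/\sigma)^\nu P'/P)$ classes, on each of which $p$ varies by at most $P$ and every $\omega_jp$ stays in an arc of length $\sigma$. For each nonempty class $Q$, the translate $Q-\inf Q$ lies in the closed set $\mathcal B(\sigma,P)$.

For $0<P\le T$, we measure the contraction near time $T$ by
$$E(P)=\sup\{f_q(s)-f_q(t):\ T-P\le s\le t\le t+q\le T+P\}\le4.$$
The next lemma improves a bound on $E$ by passing to a shorter interval.

**Lemma 4.2.** *Let $c_0=1/(20M)$ and $0<P\le T$. Suppose that $E(P)\le K\sigma^2$, where $1\le K\le4\sigma^{-2}$. Then every positive $p\in\mathcal B(\sigma,c_0\sigma^9P)$ satisfies:*

*(a) for $|t-T|\le P/4$,*
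$$\|x(t\pm p)-x(t)\|\lesssim\sigma,\qquad\|x(t+p)-2x(t)+x(t-p)\|\lesssim K^{1/2}\sigma^2;$$

*(b) $E(p)\lesssim K^{3/4}\sigma^2$.*

**Proof.** (a) Let $I_-=[T-\frac34P,T-\frac12P]$ and $I_+=[T+\frac12P,T+\frac34P]$. Put
$$D_\pm(q)=\int|e^{i\omega q}-1|^2\,dS_{I_\pm}(\omega),\qquad D=D_--D_+.$$
Plancherel's theorem and $\|\chi_I(\cdot+q)-\chi_I\|_2\le\pi q/|I|$ give

$$D_\pm(q)=\int\chi_{I_\pm}^2f_q\,dt+O(q/P)\qquad(q\ge0).\tag{4.2}$$

Consequently,

$$|D(q)|\lesssim K\sigma^2+q/P\qquad(q\ge0).\tag{4.3}$$

For $q\le P/4$ this follows from the bound on $E(P)$, and for larger $q$ from $|D|\le4$.

Our choice of $c_0$ gives $5w(I_\pm)p\le\sigma$. By Proposition 4.1, we have $\operatorname{dist}(\omega p,2\pi\mathbb Z)\le2\sigma$ outside a set of $S_{I_\pm}$-measure $O(\sigma^4)$. Hence

$$D_-(p)\lesssim\sigma^2,\qquad4D_-(p)-D_-(2p)=\int|e^{i\omega p}-1|^4\,dS_{I_-}\lesssim\sigma^4.\tag{4.4}$$

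Fix a smooth even cutoff $\beta$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Let $\phi$ be the $2\pi$-periodic function equal to $|e^{2i\xi}-1|^2\beta(\xi/\sigma)$ on $[-\pi,\pi]$. On this period its support has length at most $6\sigma$, and $|\phi^{(j)}|\lesssim\sigma^{2-j}$ for $0\le j\le3$. Its cosine coefficients therefore satisfy $|\phi_n|\lesssim\sigma^3(1+n\sigma)^{-3}$, so
$$\sum|\phi_n|\lesssim\sigma^2,\qquad\sum n|\phi_n|\lesssim\sigma.$$
Since $\phi(0)=0$, we have $\phi(\xi)=-\frac12\sum_{n\ge1}\phi_n|e^{in\xi}-1|^2$. Also $D_\pm(2p)=\int\phi(\omega p)\,dS_{I_\pm}+O(\sigma^4)$. With (4.3), this yields

$$|D(2p)|\le\tfrac12\sum_{n\ge1}|\phi_n|\,|D(np)|+O(\sigma^4)\lesssim K\sigma^4.\tag{4.5}$$

For $|t-T|\le P/4$, both $t-p$ and $t$ lie between $I_-$ and $I_+$. The first estimate in (a) follows from the monotonicity of $f_p$, (4.2) and (4.4). For the second, the parallelogram identity gives
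$$
\begin{aligned}
\|x(t+p)-2x(t)+x(t-p)\|^2&=2f_p(t)+2f_p(t-p)-f_{2p}(t-p)\\
&\le4D_-(p)-D_+(2p)+O(p/P).
\end{aligned}
$$
By (4.4) and (4.5), the right side is $O(K\sigma^4)$.

(b) Fix $q\in[0,2p]$ and let $N=\lceil K^{1/4}\rceil+1$. Then $(N+2)p\le P/4$. For $-1\le n\le N-1$, put
$$y_n=x(T+np+q)-x(T+np),\qquad a_n=\|y_n\|^2=f_q(T+np).$$
For $0\le n\le N-2$, part (a) gives
$$
\begin{aligned}
a_{n+1}-2a_n+a_{n-1}&=2\langle y_n,y_{n+1}-2y_n+y_{n-1}\rangle+\|y_{n+1}-y_n\|^2+\|y_{n-1}-y_n\|^2\\
&=O(K^{1/2}\sigma^2).
\end{aligned}
$$
The $N$ nonnegative decrements $a_{n-1}-a_n$ have sum at most $K\sigma^2$. One of them is at most $K\sigma^2/N$, so all of them are
$$O(K\sigma^2/N+NK^{1/2}\sigma^2)=O(K^{3/4}\sigma^2).$$
Finally, $E(p)$ is at most the supremum of $a_{-1}-a_1$ over $q\in[0,2p]$. ∎

**Theorem 4.1.** *Let $l\ge0$ be $1$-Lipschitz on $\{y\in\operatorname{dom}A:\|y\|\le1\}$, and suppose that $l(y)\le\langle u,y\rangle$ there for all $u\in Ay$. For an integer $n\ge1$, put*
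$$\gamma=\min\Big\{d,\ 1+\frac{\lfloor d/2\rfloor+9n}{2-(3/4)^{n-1}}\Big\}.\tag{4.6}$$
*Then $l(x(T))\lesssim T^{-1/\gamma}$ for $T\ge1$, with a constant depending only on $d$ and $n$.*

**Proof.** Since $l(0)=0$, we have $l\le1$ and may assume that $T$ is large. There are three steps.

**1. The first entry in (4.6).** For $0<\rho\le1$, cover the unit ball by $O(\rho^{-d})$ closed sets of diameter $\rho$. One of them is visited during a compact set of times $Q\subseteq[0,T]$ with $|Q|\gtrsim\rho^dT$. For $p\in Q-\min Q$ we have $f_p(T)\le f_p(\min Q)\le\rho^2$. If $p^*$ is the largest such $p$, then
$$|Q|\,\big(l(x(T))-\rho\big)\le\int_T^{T+p^*}\langle v,x\rangle\,dt=\tfrac12\big(\|x(T)\|^2-\|x(T+p^*)\|^2\big)\le\rho.$$
Taking $\rho=T^{-1/d}$ gives $l(x(T))\lesssim T^{-1/d}$.

**2. Many small second differences.** Start from $P_0=T$ and $K_0=4\sigma^{-2}$. Define
$$P_{j+1}=\max\mathcal B(\sigma,c_0\sigma^9P_j)>0,\qquad K_{j+1}=\min\{K_0,M_1K_j^{3/4}\},$$
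where $M_1\ge1$ is the constant in Lemma 4.2(b). By induction, $E(P_j)\le K_j\sigma^2$ and $1\le K_j\le M_1^4K_0^{(3/4)^j}$.

The number $P_{j+1}$ may be much smaller than $\sigma^9P_j$. This causes no loss, because $\mathcal B(\sigma,P_{j+1})=\mathcal B(\sigma,c_0\sigma^9P_j)$. Put
$$B=\mathcal B(\sigma,P_n)\cup\big(-\mathcal B(\sigma,P_n)\big),\qquad\rho=\sigma^{2-(3/4)^{n-1}}.$$
Since $\mathcal B(\pi,T)=[0,T]$, repeated use of (4.1) gives

$$|B|\gtrsim\sigma^{\nu+9n}T,\qquad|B-B|\le2|\mathcal B(2\sigma,2P_n)|\lesssim|B|.\tag{4.7}$$

Apply Lemma 4.2(a) with $P=P_{n-1}$. Its second estimate gives
$$\|x(T+p)-2x(T)+x(T-p)\|\lesssim\rho\qquad(p\in B).\tag{4.8}$$
Its first estimate, used twice, gives
$$f_q(T-P_n)\lesssim\sigma^2\qquad(q\in B-B,\ q\ge0).\tag{4.9}$$

**3. Averaging.** Let a bar denote the mean over $T+B$. Since $B$ is symmetric, (4.8) gives $\|\bar x-x(T)\|\lesssim\rho$. The function $\langle v,x\rangle$ is nonnegative with integral at most $\frac12$, so $\overline{\langle v,x\rangle}\le1/(2|B|)$.

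Almost everywhere, $\langle v(t+q)-v(t),x(t+q)-x(t)\rangle=-\frac12f_q'(t)\ge0$. Hence (4.7) and (4.9) imply
$$
\begin{aligned}
\overline{\langle v,x\rangle}-\langle\bar v,\bar x\rangle&=\frac1{2|B|^2}\iint_{(T+B)^2}\langle v(s)-v(t),x(s)-x(t)\rangle\,ds\,dt\\
&\le\frac1{2|B|^2}\int_{(B-B)\cap[0,\infty)}f_q(T-P_n)\,dq\lesssim\frac{\sigma^2}{|B|}.
\end{aligned}
$$
The point $y=(1-\rho)\bar x$ lies in $\operatorname{dom}A$. Choose $u\in Ay$ and average the inequality $\langle u,x(t)-y\rangle\le\langle v(t),x(t)-y\rangle$. Since $\sigma^2\le\rho$, we obtain
$$\rho\langle u,\bar x\rangle\le\rho\,\overline{\langle v,x\rangle}+(1-\rho)\big(\overline{\langle v,x\rangle}-\langle\bar v,\bar x\rangle\big)\lesssim\frac\rho{|B|}.$$
Thus $l(y)\lesssim1/|B|$, while $\|y-x(T)\|\lesssim\rho$. It follows that
$$l(x(T))\lesssim\sigma^{2-(3/4)^{n-1}}+\sigma^{-\nu-9n}/T.$$
Choosing $\sigma$ to make the two terms equal gives the second entry in (4.6). ∎

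We can now return to the algorithm.

**Theorem 4.2.** *Let $H=\mathbb R^d$, let Assumption A hold, and let $\gamma$ be given by (4.6) for some $n\ge1$. Every infinite sequence of serious steps (2.1)–(2.2) satisfies*
$$l(x^k)=O\big(t_k^{-1/(\gamma+2)}\big).$$
*For $d\ge3$, the exponent $\alpha_d$ satisfies (1.1), for every $m\in(0,1)$ and all stepsizes allowed by Assumption A. In particular, $\lim_{d\to\infty}d\alpha_d=4$.*

**Proof.** Translate so that $x^*=0$. Let $\bar F$ be a maximal monotone extension of $F$. It has full domain, so it is bounded on bounded sets. With $\iota_C$ the indicator function of $C$, the operator $A=\bar F+\partial(\varphi+\iota_C)$ is maximal monotone, has domain $C$, and satisfies $0\in A0$.

Let $y\in C$, $r\in\bar F(y)$ and $0<s<1$. By (2.3) at $sy$, monotonicity and convexity,
$$l(sy)\le s\big(\langle r,y\rangle+\varphi(y)-\varphi(0)\big).$$
Letting $s\to1$ and using the subgradient inequality shows that $l(y)\le\langle u,y\rangle$ for all $u\in Ay$.

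By Lemma 2.1, the iterates lie in a closed ball centred at $0$. All trajectories of $A$ started at iterates stay in this ball and have uniformly bounded speed. On its intersection with $C$, the functions $l$ and $\Theta_i$ are uniformly Lipschitz. After rescaling space and $l$, Theorem 4.1 applies to all these trajectories with a common constant. Below, constants may depend on the problem and the run.

Put $s_k=\sum_{i<k}\mu_i$, which is comparable to $t_k$. For large $k$, let $\tau=s_k^{-2/(\gamma+2)}$ and choose $j<k$ with
$$\tau s_k\le s_k-s_j\le2\tau s_k\le s_k/2.$$
Let $u(s)$, $s\ge s_j$, be the trajectory with $u(s_j)=x^j$. Monotonicity and the subgradient inequality give
$$\frac d{ds}\tfrac12\|u(s)-x^i\|^2\le-\Theta_i(u(s))\quad\text{a.e.}$$
Integrate over $[s_i,s_{i+1}]$ and add (2.5) at step $i$ with $u=u(s_{i+1})$. The terms containing $\Theta_i(u(\cdot))$ cancel up to $O(\mu_i^2)$. Since $\Theta_i(x^i)=0$, the last two terms of (2.5) have sum at most $O(\mu_i^2+\mu_i\varepsilon^i)$. By (2.4), for $j\le i<k$,
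$$\|x^{i+1}-u(s_{i+1})\|^2\le\|x^i-u(s_i)\|^2+O(\mu_i/s_k).$$
Summation gives $\|x^k-u(s_k)\|=O(\sqrt\tau)$. Theorem 4.1 now yields
$$l(x^k)=O\big(\sqrt\tau+(\tau s_k)^{-1/\gamma}\big)=O\big(t_k^{-1/(\gamma+2)}\big).$$

For $d\ge3$, take $n=1+\lceil\ln d/\ln(4/3)\rceil$. Then $(3/4)^{n-1}\le1/d$ and $n\le2+3.5\ln d$, so
$$\gamma+2\le3+\frac{d/2+9n}{2-1/d}\le\frac d4+19\ln d+14.$$
Together with $\gamma\le d$, this proves the right inequality in (1.1). The left inequality is Theorem 3.1. ∎

**Remark 4.1.** Square summability forces $t_k=O(\sqrt k)$, while $\lambda_k=1/(\sqrt{k+2}\,\ln(k+2))$ gives $t_k$ of order $\sqrt k/\ln k$. Hence, measured in the number $k$ of serious steps, the best exponent obtainable with the stepsizes of Assumption A is $(2+o(1))/d$ as $d\to\infty$.
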